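\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Multiclass Batching with Geometric Abandonment:\\ A Randomized Approximation Scheme Under a Joint Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ batching queues in discrete time, each with its own Bernoulli arrivals, geometric abandonment, linear rewards and costs, and fixed clearing cost. At most $K$ queues can be cleared in a period. Performance is the expected long-run average reward in excess of that of never clearing. We give a randomized algorithm that attains a fraction $1-\eps$ of the optimum for all $N$, $K$ and parameter values, even when fixed costs consume almost all revenue. Its expected preprocessing time and time per period are $F(\eps)$ times a fixed polynomial in the input length, the mean patience times and the break-even batch sizes, where $F$ is triply exponential. The policy combines single-queue thresholds with a lookahead whose length is bounded in terms of $\eps$ alone. For a finite list of independent time-varying arrivals, the same method loses at most an $\eps$ fraction of revenue. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this second guarantee cannot be strengthened to an $\eps$ fraction of net gain, cannot be obtained in time polynomial in $1/\eps$, and does not extend to items with known deadlines.
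\end{abstract}

\section{Introduction}

A facility that processes work in batches usually serves more than one stream. A depot loads trucks for many destinations at a few docks, and a broadcast channel carries many files, one at a time. If waiting items can spoil or leave, the streams compete: clearing one queue may cost another its chance of a profitable batch.

\citet{WP} solve the problem for a single queue with Bernoulli arrivals and geometric abandonment. They prove that a threshold policy is optimal and compute it from first-passage times. Among the problems they leave open are several item classes under a joint capacity constraint, and arrivals that vary over time or come in groups. We address these under the risk-neutral criterion. The state is now a vector of $N$ inventories, so the question is whether a policy close to the optimum can be described and computed at all.

There are two obstacles. The first is that the usual decomposition, which prices capacity and solves each queue separately, can overestimate the optimum by a factor approaching $e/(e-1)$. No argument based on that bound alone can prove near-optimality. The second is the fixed cost. Profit is a difference, and it can be an arbitrarily small part of revenue. A batch of very patient items that exceeds its break-even size by one item loses its profit almost at once. Such a queue needs immediate service, yet its inventory has an arbitrarily long memory. It can be neither served at leisure nor treated as quickly forgotten.

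Our main result overcomes both obstacles (Theorem~\ref{thm:main}). For constant arrival probabilities, it gives a policy whose expected long-run gain over never clearing is at least $1-\eps$ times the optimum, with no condition on margins, loads or the number of classes. For fixed $\eps$, the running time is polynomial in the input length, the mean patience times and the break-even batch sizes. Most of the policy's structure comes from the single-queue problem: the joint state is needed only for a lookahead of bounded length.

The proof sorts classes by the lifetime of the \emph{profit} of a batch, which may be far shorter than the lifetime of an item. Suppose that a class has a large break-even size and that its optimal single-queue batch has short-lived profit. We show, using log-convexity of the passage-time increments, that its inventory must drift downward at the break-even level. Its profitable moments then come in rare, short excursions, and it can be planned over a bounded horizon even though its inventory mixes slowly.

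This mechanism needs constant arrival rates, and so does the conclusion. For time-varying arrivals we obtain a scheme whose loss is an $\eps$ fraction of revenue (Theorem~\ref{thm:tv}). We show that a loss of an $\eps$ fraction of net gain is then unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).

\subsection{Literature Review}

\noindent{\it Batch Service with Abandonment.}
Threshold control of a batch server goes back to \citet{DS}, and \citet{Xia} study parallel batch queues. \citet{Lar} and \citet{WP} treat one queue with abandonment. \citet{AGV} derive an expression for the Whittle index in the model of \citet{Lar}. We use the passage-time identities of \citet{WP}, and our log-convexity step parallels their argument for the discounted problem.

\noindent{\it Restless Bandits.}
Our model is a restless bandit \citep{Whittle}. Policies built on Whittle's relaxation are, under various conditions, asymptotically optimal when capacity grows with the number of arms \citep{WW,Verloop,NG}. At fixed capacity, \citet{GMS} give constant-factor approximations for monotone bandits. \citet{KI} give an approximation scheme for recharging bandits, in which an arm's expected reward is a concave function of the time since it was last played. Here the state of an arm is random and observed, and its profit can fall as well as rise.

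\noindent{\it Approximation Schemes with Abandonment.}
For a fixed set of departing customers served one at a time, \citet{Cygan} give a constant-factor approximation and \citet{Segev} a quasi-polynomial scheme. That problem is the case of Section~\ref{sec:tv} with one item per class, no later arrivals and no fixed costs. The work closest to ours in design is that of \citet{AAS}, who give a scheme for matching networks with a constant number of queues and a common abandonment rate. Their relaxation is adaptive for some queues and static for the others, and their policy gives priority to the former while buffering requests of the latter. We use a similar division. We know of no published approximation scheme for net profit in batching queues with abandonment and fixed costs.

\noindent{\it Tools.}
We also use the standard device of deleting a band of intermediate scales, the scaled-down rounding familiar from \citet{HKS}, sparse sampling \citep{KMN}, and tensorization of maximal correlation \citep{Wit}.

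\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the model, the policy and the main theorem. Section~\ref{sec:tv} treats time-varying arrivals. The three theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p3}, and Section~\ref{sec:end} discusses what remains open. The Appendix contains the single-class estimates and the computational details.

\section{Model and Results}\label{sec:model}

\subsection{Problem Formulation}

\noindent{\it State dynamics and actions.}
Class $i\in\{1,\dots,N\}$ has arrival probability $q_i\in(0,1)$ and abandonment probability $p_i\in(0,1)$. Its inventory at the start of period $t$ is $X_i(t)$, with $X_i(0)=0$. Each period has $K\ge1$ \emph{slots}. The controller clears a set $S_t$ of at most $K$ classes, leaving $Y_i(t)=X_i(t)\one\{i\notin S_t\}$. Then, independently across classes,
\begin{equation}\label{eq:dyn}
X_i(t+1)=\operatorname{Binomial}(Y_i(t),1-p_i)+\operatorname{Bernoulli}(q_i),
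\end{equation}
with the two terms independent. Policies may randomize and use the whole history.

\noindent{\it Economic primitives.}
Clearing $x$ items of class $i$ earns $\beta_ix-\alpha_i$, where $\beta_i>0$ and $\alpha_i\ge0$. Each item left waiting costs $c_i\ge0$ per period and $\gamma_i\ge0$ if it abandons. Put $w_i=\beta_i+\gamma_i+c_i/p_i$. Summing expectations in \eqref{eq:dyn} shows that the expected reward over $T$ periods is
\[
\E\sum_{t<T}\sum_{i\in S_t}\bigl(w_iX_i(t)-\alpha_i\bigr)-T\sum_iq_i(\gamma_i+c_i/p_i),
\]
up to a term bounded in $T$. The second term is the cost of never clearing.

\noindent{\it The optimization problem.}
The \emph{gain} of a policy is
\[
J(\pi)=\liminf_{T\to\infty}\frac1T\,\E\sum_{t<T}\sum_{i\in S_t}\bigl(w_iX_i(t)-\alpha_i\bigr).
\]
It is the average profit itself when $c_i=\gamma_i=0$. Let $J^*$ be the supremum over policies of the same expression with $\limsup$. All data are rational, and the \emph{size} of an instance is
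\begin{equation}\label{eq:size}
n=\text{(input length in bits)}+\sum_i\bigl(1/p_i+\alpha_i/w_i\bigr).
\end{equation}
Thus mean patience times and break-even batch sizes are counted in unary.

\subsubsection{Relaxed Rules}

Give each item a geometric lifetime that runs whether or not the item is processed. Call the item \emph{present} until that lifetime ends. The \emph{free inventory} $\bar X_i(t)$ is the number of class-$i$ items present. The controller can track individual items, if necessary by choosing at random which ones have left. Write $y_i(x)=(w_ix-\alpha_i)^+$.

\begin{lemma}\label{lem:relax}
Suppose that the controller observes which items are present, and may use a slot to process any set of $x$ present, unprocessed items of one class $i$ for the payoff $y_i(x)$. Every such policy can be converted into a policy for the original model whose cumulative net gain is always at least its cumulative payoff.
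\end{lemma}

We describe our policies under these relaxed rules. Proofs for this section are in Appendix~\ref{app:model}.

\subsection{Thresholds and the Linear Relaxation}

Let $\tau_i(x)$ be the mean time that class $i$ needs to go from $0$ to $x$ without clearing. Omit the class index, and let $\hat X_x$ be the successor of state $x$. \citet[Section~3 and its proofs]{WP} show that
\begin{equation}\label{eq:tau}
\E\,\tau(\hat X_x)=\tau(x)+1,\qquad
\Delta\tau(x)=\sum_{k=0}^x\binom xk e_{k+1},\qquad
e_1=\frac1q,\quad \frac{e_{k+1}}{e_k}=\frac{(1-p)^{-k}-1}{q},
\end{equation}
where $\Delta\tau(x)=\tau(x+1)-\tau(x)$. Let $r_i(x)\ge0$ denote the rate at which class $i$ is cleared at level $x\ge1$. Whittle's relaxation is
\begin{equation}\label{eq:LP}
G=\sup\Bigl\{\sum_{i,x}y_i(x)r_i(x):\ \sum_x\tau_i(x)r_i(x)\le1\text{ for all }i,\quad\sum_{i,x}r_i(x)\le K\Bigr\}.
\end{equation}

A vector $r_i$ defines a \emph{sealing process} for class $i$. Choose threshold $x$ with probability $\tau_i(x)r_i(x)$, and otherwise do nothing. Whenever $x$ unsealed items are present, seal them as a batch. We start this finite chain in its stationary law using fictitious items, which changes the total payoff by a bounded amount. A batch of size $x$ is then sealed with probability $r_i(x)$ in every period.

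From now on $\eps=1/m$, where the integer $m$ exceeds a large absolute constant. Constants in $O(\cdot)$ are absolute, and we rescale $\eps$ at the end of each proof.

\begin{proposition}\label{prop:LP}
We have $G/4\le J^*\le G$. If $K>m^3$, every feasible solution of \eqref{eq:LP} gives a policy whose gain is at least $1-2\eps$ times its value.
\end{proposition}

\begin{remark}
Take $K=1$, $q_i=1/N$, $w_i=1$ and $\alpha_i=0$, and let $p_i\to1$. Then $G=1$, while $J^*\to1-(1-1/N)^N$. A tighter relaxation is therefore needed when $K$ is small.
\end{remark}

\subsection{The Approximation Scheme}\label{sec:scheme}

Assume $K\le m^3$, and let $\hat G\in[G/2,G]$ be computed as in Appendix~\ref{app:comp}.

\noindent{\it Time scales.}
Let $z_i=\lfloor\alpha_i/w_i\rfloor$, the largest unprofitable level. For $x>z_i$ define
\[
s_i(x)=\frac{x-z_i}{p_ix}.
\]
This function is nondecreasing, and it measures how long a batch of size $x$ keeps its profit. Indeed, $y(x)-y(x-\ell)\le2\ell\,y(x)/(x-z)$ for integers $0\le\ell\le x$. This is clear when $x=z+1$, and otherwise it follows from $y(x)\ge w(x-z)/2$. Hence, after a delay of $d$ periods,
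\begin{equation}\label{eq:delay}
\E\,y\bigl(\operatorname{Binomial}(x,(1-p)^d)\bigr)\ge\bigl(1-2d/s(x)\bigr)\,y(x).
\end{equation}
Let $\theta_i^*$ be the smallest maximizer of $y_i/\tau_i$, which is the optimal single-queue threshold. Set
\[
f_i=\min\{x:y_i(x)\ge\eps\hat G/K\},\qquad\theta_i=\max\{\theta_i^*,f_i\},\qquad\sigma_i=s_i(\theta_i).
\]
Draw $M$ uniformly from $\{m^{3\cdot60^j}:0\le j<m\}$. Class $i$ is \emph{urgent} if $\sigma_i\le M$, \emph{patient} if $\sigma_i>M^{60}$, and \emph{ignored} otherwise. Put
\[
H=M^{39},\qquad B=M^{40},\qquad L=M^{10}.
\]

\noindent{\it Block rules.}
Divide time into blocks of $B$ periods. The first $B-H$ periods of a block are \emph{active}. A \emph{block rule} $\psi$ is a randomized policy for the urgent classes during one block. It takes the free inventories as its initial state. It clears at most $K$ classes in each active period, and it clears class $i$ only at levels of at least $f_i$. Let $R(\psi)$ be its expected payoff and $U(\psi)$ its expected number of clearings when the free inventories are stationary.

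A class that starts a block at a level of at most $z_i-B$ cannot become profitable in that block. We call it \emph{dormant}. A rule is \emph{local} if it treats dormant classes as absent.

\noindent{\it Plans.}
A \emph{plan} consists of a block rule $\psi$ and, for each patient class, a vector $r_i$ supported on $\{x\ge\theta_i\}$ with $\sum_x\tau_i(x)r_i(x)\le1$. Its \emph{value} and its \emph{load} are
\[
\frac{R(\psi)}B+\sum_{i,x}y_i(x)r_i(x)\qquad\text{and}\qquad U(\psi)+B\sum_{i,x}r_i(x).
\]
Let $\Gamma_M$ be the supremum of the values of plans with load at most $KB$. This relaxation enforces capacity exactly among urgent classes but lets them reuse items in later blocks. For patient classes it enforces capacity only on average.

\noindent{\it The policy of a plan.}
\begin{enumerate}
\item[(a)] Switch on each patient class independently with probability $1-\eps$, and run its sealing process. The batches that one class seals in one block form a \emph{job}.
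\item[(b)] In each block, with probability $1-\eps$, run $\psi$ with fresh randomness. Whenever $\psi$ clears a class, process all of its present, unprocessed items.
\item[(c)] Give the remaining slots to jobs from earlier blocks, most recent first. Drop a job that is not served in the $L$ blocks after its own.
\end{enumerate}

\begin{theorem}[Approximation scheme]\label{thm:main}
For every $\eps\in(0,1)$ there is a randomized algorithm with the following properties on every instance of model \eqref{eq:dyn}.
\begin{enumerate}
\item[(i)] (Near-optimality) Its gain, with expectation taken also over its internal randomness, is at least $(1-\eps)J^*$.
\item[(ii)] (Structure) If $K$ exceeds a constant depending only on $\eps$, it uses sealing thresholds alone. Otherwise it uses the policy (a)--(c), with block length bounded in terms of $\eps$ alone.
\item[(iii)] (Complexity) Its expected preprocessing time and its expected time per period are at most $F(\eps)\,n^{O(1)}$, where $n$ is given by \eqref{eq:size} and $F$ is triply exponential in $1/\eps$.
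\end{enumerate}
\end{theorem}

\section{Extension: Time-Varying Arrivals}\label{sec:tv}

A \emph{time-varying instance} specifies $K$, classes with data $w_i>0$, $\alpha_i\ge0$ and $p_i\in[0,1]$, and a finite list of potential items. Each item has a class, a release period in $\{1,\dots,T\}$ and a probability of appearing. Items appear independently, and many may share a release period. Clearing may continue after period $T$. Here $n$ is the input length plus $T$.

Let $\mathrm{Rev}(\pi)$ be the expected total of $w_i$ over processed items, and let $\mathrm{Cost}(\pi)$ be the expected total fixed cost. The gain of $\pi$ is their difference.

\begin{theorem}[Time-varying arrivals]\label{thm:tv}
For every $\eps\in(0,1)$ there is a randomized algorithm, with expected running time $F(\eps)\,n^{O(1)}$, whose gain on every time-varying instance is at least
\begin{equation}\label{eq:tv}
\sup_\pi\,\bigl\{(1-\eps)\,\mathrm{Rev}(\pi)-\mathrm{Cost}(\pi)\bigr\}.
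\end{equation}
\end{theorem}

This guarantee is weaker than that of Theorem~\ref{thm:main} when margins are thin. The next result shows that the difference is unavoidable.

\begin{theorem}[Limits of approximation]\label{thm:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold for randomized algorithms, already when $K=1$.
\begin{enumerate}
\item[(i)] There is $\eps_1>0$ such that no polynomial-time algorithm earns $1-\eps_1$ times the optimal gain on all time-varying instances.
\item[(ii)] The guarantee \eqref{eq:tv} cannot be attained in time polynomial in $n$ and $1/\eps$.
\item[(iii)] If each item is instead present during a known interval, then for some fixed $\eps>0$ the guarantee \eqref{eq:tv} cannot be attained in polynomial time.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:p1}

We show that $\Gamma_M$ nearly bounds the optimum, that the policy of a plan nearly earns its value, and that a good plan can be computed. Until the final proof, $K\le m^3\le M$. We take $\bar X$ to be stationary on the whole time axis, and we write
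\[
\tilde y_i(x)=y_i(x)\one\{x\ge f_i\},\qquad\Lambda=\E\max_{i\text{ urgent}}\tilde y_i(\bar X_i(0)).
\]
An empty maximum is zero. Clearing the best class once per block is a feasible plan, so
\begin{equation}\label{eq:Lambda}
\Lambda\le B\,\Gamma_M.
\end{equation}

\begin{proposition}[Upper bound]\label{prop:upper}
Averaged over $M$, we have $\E\,\Gamma_M\ge(1-2\eps)J^*-\eps G$.
\end{proposition}

\begin{proof}
Run any policy for $T$ periods, and shift the block grid by a uniform offset. Stop counting three kinds of clearings:
\begin{itemize}
\item those below level $f_i$, whose total payoff is at most $\eps GT$;
\item those of ignored classes, where each class is ignored with probability at most $\eps$;
\item those of urgent classes in inactive periods, where each period is inactive with probability $1/M\le\eps$.
\end{itemize}
Fix $M$ and the offset. Cover the horizon by $\lceil T/B\rceil+1$ blocks, of total length $T'$.

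For a patient class, let $T'r_i(x)$ be the expected number of counted clearings at level $x$. Then $\sum_x\tau_i(x)r_i(x)\le1$ by \eqref{eq:budget} in Appendix~\ref{app:model}. For $x<\theta_i^*$, replace the mass $r_i(x)$ by the mass $r_i(x)\tau_i(x)/\tau_i(\theta_i^*)$ at $\theta_i^*$. This preserves the constraint, does not lower the value and does not raise the load. Now $r_i$ is supported on $\{x\ge\theta_i\}$.

Define $\psi$ as follows. It picks one of the blocks uniformly and samples the earlier history conditionally on its initial state. It simulates the nonurgent classes and the given policy, which sees only items arriving after time $0$. It then copies the counted urgent clearings. Its inventories dominate those of the policy, so each copied clearing is allowed and pays at least as much.

This plan has load at most $KB$, and its value is at least the expected counted payoff divided by $T'$. Average over $M$ and the offset, and let $T\to\infty$.
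\end{proof}

A plan may credit an urgent item in more than one block. For an uncleared single-class chain $X_t$, the resulting \emph{damage} from a clearing at free level $x$ is measured by
\[
D(x)=\sum_{t>H}\bigl[\E_x\,y(X_t)-\E_0\,y(X_t)\bigr].
\]
Call a level $x>z$ \emph{high} if $s(x)>M^{12}$. The next two lemmas are the main estimates. They are proved in Appendix~\ref{app:urgent}.

\begin{lemma}[Damage]\label{lem:damage}
\begin{enumerate}
\item[(i)] If the class is urgent and $x\ge f$ is not high, then $D(x)\le e^{-M}\bigl(\tilde y(x)+\E_x\,\tilde y(X_1)\bigr)$.
\item[(ii)] Summing over urgent classes,
\[
\sum_i\E\bigl[D_i(\bar X_i(0));\ \bar X_i(0)\text{ is high}\bigr]\le e^{-M}G,\qquad
\sum_i\P\bigl(\bar X_i(0)\text{ is high}\bigr)\le Ke^{-M}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Concentration of slot use]\label{lem:conc}
Run a local block rule in each of $L$ consecutive blocks, with independent internal randomness. With probability at least $1-\eps$, the total number of clearings exceeds its mean by at most $\eps KBL/8$.
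\end{lemma}

\begin{proposition}[Implementation]\label{prop:impl}
If a plan has a local block rule, value $v$ and load at most $KB+5$, then its policy has gain at least $(1-4\eps)v-\eps\Gamma_M-\eps G$.
\end{proposition}

\begin{proof}
It suffices to analyze the system with stationary free inventories. After the items that arrived by time $0$ have left, the block rule acts identically in that system and in the system started empty. Jobs created from then on are served identically, because older jobs have lower priority. The total payoffs therefore differ by an amount with finite expectation.

\emph{Urgent classes.} Suppose that $\psi$ clears class $i$ at time $t$. The payoff credited to $\psi$ is the actual payoff, unless the previous clearing of class $i$ took place at a time $u$ in an earlier block. In that case $t-u>H$. The shortfall is $y_i(\bar X_i(t))-y_i(\bar X_i^u(t))$, where $\bar X_i^u(t)$ counts the present items that arrived after $u$.

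Charge each clearing at a time $u$ with the sum of these nonnegative differences over \emph{all} $t>u+H$. Given the history up to $u$, the expected charge is $D_i(\bar X_i(u))$, and $\bar X_i(u)\ge f_i$. At most $K$ classes are cleared per period. By Lemma~\ref{lem:damage} and \eqref{eq:Lambda}, the expected charge per period is at most
\[
2Ke^{-M}\Lambda+e^{-M}G\le\eps\Gamma_M+\eps G.
\]

\emph{Patient classes.} Condition on the whole sealing history of class $i$, and consider one of its jobs, created in block $b$. If the job is dropped, then each of the $KBL$ slots in blocks $b+1,\dots,b+L$ went to the block rule or to a job created in blocks $b,\dots,b+L-1$.

Class $i$ creates at most $L$ of these jobs. All other demand is independent of the conditioning, and its mean is at most
\[
(1-\eps)(L+1)(KB+5)\le(1-\eps/2)KBL.
\]
The job counts of the other patient classes are independent and lie in $[0,L]$, so their sum has variance at most $KBL^2$. By Chebyshev's inequality, it exceeds its mean by more than $\eps KBL/4$ with probability at most $16m^2/(KB)\le\eps$. Lemma~\ref{lem:conc} controls the block rule. Since $L<\eps KBL/8$, the job is served with probability at least $1-2\eps$.

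The schedule does not depend on the lifetimes of items after they are sealed. Each served batch waits at most $(L+1)B\le2M^{50}$ periods and has $s_i(x)\ge M^{59}$. By \eqref{eq:delay}, it keeps at least a fraction $1-\eps$ of its payoff in expectation. Merging batches into a job loses nothing, because $y_i$ is superadditive. Including the probabilities $1-\eps$ in steps (a) and (b) gives the bound.
\end{proof}

\begin{proposition}[Computation]\label{prop:comp}
In expected time $F(\eps)n^{O(1)}$ one can compute the classification and a plan with a local block rule. The rule takes expected time $F(\eps)n^{O(1)}$ per period. Given $M$, with probability at least $1-\eps$ the plan has load at most $KB+5$ and value at least $(1-3\eps)\Gamma_M-3\eps G$.
\end{proposition}

The proof is in Appendix~\ref{app:comp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K>m^3$, solve \eqref{eq:LP} to within $\eps G$ as in Appendix~\ref{app:comp}, and apply Proposition~\ref{prop:LP}. Otherwise use the policy of the plan from Proposition~\ref{prop:comp}. This policy is feasible and has nonnegative payoffs even when the computation fails. Propositions~\ref{prop:upper}--\ref{prop:comp} give gain at least
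\[
(1-O(\eps))\,\E\,\Gamma_M-O(\eps)G\ \ge\ (1-O(\eps))J^*-O(\eps)G.
\]
Since $G\le4J^*$, this proves (i). Parts (ii) and (iii) hold by construction.
\end{proof}

\section{Proof of Theorem~\ref{thm:tv}}\label{sec:p2}

\noindent{\it The benchmark.}
Let $f_i$ now be the least $x\ge1$ with $y_i(x)\ge\eps w_ix$. Apply Lemma~\ref{lem:relax} with the values $(1-\eps)w_i$. It shows that \eqref{eq:tv} is unchanged if class $i$ may be cleared only at levels of at least $f_i$.

From period $T$ on, waiting can only reduce inventories, and the value of clearing any given set and then continuing optimally is nondecreasing in the inventories. So it is optimal to clear some class in every period until stopping for good. Hence \eqref{eq:tv} is attained by a policy $\pi^*$ that respects the levels $f_i$ and stops by period $T+N$. It suffices to earn $1-O(\eps)$ times the gain of $\pi^*$, since this gives \eqref{eq:tv} with $O(\eps)$ in place of $\eps$.

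\noindent{\it Single classes.}
Under $\pi^*$, the state--action probabilities of each class satisfy the flow equations of its own finite-horizon decision problem. These equations form a linear system of polynomial size, and every solution is realized by a randomized Markov policy. We use these policies, restricted to levels of at least $f_i$, as sealing processes.

If $K>m^3$, maximize their total payoff subject to at most $K$ expected seals in each period. Then implement the solution as in Proposition~\ref{prop:LP}.

\noindent{\it Small capacity.}
If $K\le m^3$, set $\sigma_i=1/p_i$, and draw $M$ and a uniform block offset. A plan now has one block rule for each block and one sealing process for each patient class. Block rules start from the actual free inventories. The expected load in each block must be at most $KB$. Let $\Gamma$ be the largest total value. The deletion and copying argument of Proposition~\ref{prop:upper}, applied block by block, shows that $\E\,\Gamma$ is at least $1-2\eps$ times the gain of $\pi^*$.

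Let $\bar Y_b$ be the quantity $\bar Y$ of Lemma~\ref{lem:solver} for block $b$. One clearing per block is feasible, so $\sum_b\bar Y_b\le B\Gamma$. Apply that lemma to every block with $\delta=\eps/B$ and total failure probability $\eps$. A linear program over the listed rules and the flow equations then gives a plan with value at least $(1-3\eps)\Gamma$ and load at most $KB+5$ in every block.

The proof of Proposition~\ref{prop:impl} uses three estimates, each of which is simpler here.
\begin{itemize}
\item A patient batch has $x-z\ge\eps x$, so $s(x)\ge\eps/p\ge M^{59}$.
\item The expected charge of an urgent clearing at free level $x$ is at most $wx\sum_{t>H}(1-p)^t\le e^{-M}\tilde y(x)$. The charges total at most $Ke^{-M}\sum_b\bar Y_b\le\eps\Gamma$.
\item Every urgent class has $p\ge1/M$. Only the item-by-item part of the proof of Lemma~\ref{lem:conc} is needed, and it uses only independence of the items.
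\end{itemize}
The policy therefore earns $(1-O(\eps))\Gamma$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:p3}

We reduce from three-dimensional matching on disjoint sets $\mathcal A,\mathcal B,\mathcal C$ of size $k$. \citet{Petrank} shows that there are constants $d$ and $\eps_0>0$ for which the following is NP-hard. Given that every element lies in at most $d$ triples, distinguish instances with a perfect matching from those in which every matching has at most $(1-\eps_0)k$ triples. We may assume that every element lies in a triple. Let $h\le dk$ be the number of triples.

\noindent{\it Marked periods.}
We use the dummy-slot device of \citet{LST}. Let $\Delta=\lceil\frac52k^3\ln k\rceil$. Mark the following distinct periods:
\begin{itemize}
\item one period in $[1,h]$ for each $a\in\mathcal A$;
\item $\deg(b)-1$ consecutive periods in $[\Delta+1,\Delta+h]$ for each $b\in\mathcal B$;
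\item one period in $[2\Delta+1,2\Delta+h]$ for each $c\in\mathcal C$.
\end{itemize}
There are $k+h$ marked periods. Create one class per triple, and call the marked periods of its three elements its \emph{peaks}. An assignment of marked periods to classes is \emph{valid} if each class receives at most one of its peaks, or else exactly its $\mathcal A$-peak and its $\mathcal C$-peak.

A perfect matching gives a valid assignment of all marked periods: matched triples take their outer peaks, and the other triples fill the middle periods. Conversely, suppose that a valid assignment misses $\ell_A,\ell_B,\ell_C$ periods of the three kinds. Exactly $k+\ell_B$ triples receive no middle period. They cover all of $\mathcal B$, at least $k-\ell_A$ elements of $\mathcal A$ and at least $k-\ell_C$ elements of $\mathcal C$. Removing repetitions leaves a matching of size at least $k-\ell_A-2\ell_B-\ell_C$. In a negative instance, at least $\eps_0k/2$ periods are therefore missed.

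\noindent{\it Proof of (i) and (ii).}
Give every class $w=1$, $\alpha=k^{10}$ and $p=k^{-3}$, and put $g=k^7/2$. At each peak, release enough items, with probability one, to bring the mean free inventory into $[\alpha+g,\alpha+g+1)$. In any other period this mean is at most $\alpha-g+1$.

Each class has $O(k^{10})$ items. Consider the counts of items released after $u$ and present at $t$, for all classes and all $0\le u<t\le2\Delta+h+1$. By Hoeffding's inequality, all are within $k^6$ of their means except with probability $e^{-\Omega(k^2)}$. The exceptional event has a negligible effect on expectations. Outside it, only clearings at peaks are profitable, and each earns at most $(1+o(1))g$.

A clearing at peak $u$ lowers the mean inventory at a later peak $t$ by $(1+o(1))\alpha(1-p)^{t-u}$. If $t-u\le\Delta+h$, this is $\Omega(k^{7.5})$, which makes the later peak unprofitable. If $t-u\ge2\Delta-h$, it is $O(k^5)=o(g)$. So the profitable clearings of any schedule form a valid assignment, and every valid assignment earns $(1-o(1))g$ per assigned period.

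The optimal gain is thus $(1+o(1))g(k+h)$ in positive instances and at most $(1+o(1))g(k+h-\eps_0k/2)$ in negative ones. Polynomially many simulations of an algorithm as in (i), with $\eps_1=\eps_0/(4d+4)$, would distinguish the two cases. For (ii), note that the schedule of a perfect matching has revenue $O(k^3)$ times its gain, and take $\eps=k^{-4}$.

\noindent{\it Proof of (iii).}
Let $w=\alpha=1$. Suppose that a class has outer peaks $u$ and $v$ and middle peaks $[t',t'']$. Give it four items, present during $[u,u]$, $[u,t'']$, $[t',v]$ and $[v,v]$. If it has no middle peak, use two copies each of $[u,u]$ and $[v,v]$. The possible sets of profitable clearings are exactly the valid assignments. Each such clearing has revenue $2$ and gain $1$, so the same gap applies. \qed

\section{Concluding Remarks}\label{sec:end}

Under constant arrival rates, single-queue thresholds and a bounded lookahead suffice to batch any number of competing queues near-optimally. The relevant measure of urgency is how fast a batch loses its profit. When fixed costs are large, this can differ greatly from how fast its items leave.

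The result concerns what is possible in principle: our constants are far too large for practice. We do not know whether a lookahead polynomial in $1/\eps$ suffices, or whether the unary terms in \eqref{eq:size} can be removed. Our hardness results apply only to time-varying arrivals. Limits on batch size, service times longer than one period, and the entropic criteria of \citet{WP} are not covered.

\newpage
\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Run the relaxed policy, simulating the lifetimes of items that the real system has already processed. Clear class $i$ in the real system whenever the relaxed policy processes a class-$i$ set with positive payoff. The fixed costs agree. Every item in such a set is processed by the real system at that time or earlier, so real cumulative revenue is at least as large.
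\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LP}]
By \eqref{eq:tau}, $\E\,\tau_i(X_i(t+1))=\E\,\tau_i(Y_i(t))+1$ under any policy. Summing over $t<T$ gives
\begin{equation}\label{eq:budget}
\E\sum_{t<T}\tau_i(X_i(t))\one\{i\in S_t\}=T-\E\,\tau_i(X_i(T))\le T.
\end{equation}
The expected clearing frequencies are therefore feasible in \eqref{eq:LP}, and $J^*\le G$.

Given a feasible $r$, switch on each sealing process independently with probability $\lambda$. Process the batches sealed in a period if there are at most $K$ of them. Given that one class seals, the number of other seals is a sum of independent Bernoulli variables with mean at most $\lambda K$. For $\lambda=1/2$, Markov's inequality shows that it reaches $K$ with probability at most $1/2$. Hence $J^*\ge G/4$. For $\lambda=1-\eps$ and $K>m^3$, Chebyshev's inequality bounds that probability by $m^2/K\le\eps$.
\end{proof}

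\section{Supporting Proofs for Urgent Classes}\label{app:urgent}

Fix an urgent class and omit its index. Since $s$ is nondecreasing, we have $s(\theta^*)\le M$, $s(f)\le M$ and $s(z+1)\le M$. The last inequality gives
\begin{equation}\label{eq:px}
px\ge1/M\qquad\text{for all }x>z.
\end{equation}
Let $X_t$ be the uncleared chain, and let $O_t$ be the number of its initial items still present. Recall that $M$ exceeds a large absolute constant.

\subsection{Negative Drift}

\begin{lemma}\label{lem:drift}
If $z\ge M^{10}$, then $q/p\le(1-M^{-2})z$.
\end{lemma}

\begin{proof}
The claim is clear if $pz\ge2$, so assume $p<2/z$. Write $\theta=\theta^*$. From $\theta-z\le Mp\theta$ we obtain $\theta\le3z/2$, $p\theta\le3$ and $\theta-z\le3M$. Comparing the thresholds $\theta$ and $\theta+1$ gives
\begin{equation}\label{eq:foc}
\tau(\theta)\le(\theta-\alpha/w)\,\Delta\tau(\theta)\le3M\,\Delta\tau(\theta).
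\end{equation}

We next show that $\Delta\tau$ is log-convex. The ratios $e_{k+1}/e_k$ in \eqref{eq:tau} increase, and sums of log-convex sequences are log-convex. So for fixed $x$ the sequence $b_j=\sum_k\binom xke_{k+1+j}$ is log-convex. The values of $\Delta\tau$ at $x,x+1,x+2$ are $b_0$, $b_0+b_1$ and $b_0+2b_1+b_2$. Hence
\[
\Delta\tau(x)\Delta\tau(x+2)-\Delta\tau(x+1)^2=b_0b_2-b_1^2\ge0.
\]

Put $e^\kappa=\Delta\tau(\theta)/\Delta\tau(\theta-1)$. Then $\Delta\tau(x)\ge\Delta\tau(\theta)e^{\kappa(x-\theta)}$ for all $x\ge0$. With \eqref{eq:foc}, this gives $\sum_{j=1}^\theta e^{-\kappa j}\le3M$. Since $\theta\ge9M$ and $9/e>3$, it follows that $\kappa>\kappa_0:=1/(9M)$.

Taking differences in the first identity of \eqref{eq:tau} gives $\Delta\tau(\theta)=(1-p)\,\E\,\Delta\tau(\hat X_\theta)$. So $\xi=\hat X_\theta-\theta$ satisfies $\E e^{\kappa\xi}\le1/(1-p)$. By Jensen's inequality, the same bound holds with $\kappa_0$ in place of $\kappa$. Let $v=1-e^{-\kappa_0}\le\kappa_0-\kappa_0^2/3$. Then
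\[
2p\ \ge\ \log\E e^{\kappa_0\xi}\ \ge\ \kappa_0q+\theta\log(1-pv)\ \ge\ \kappa_0q-p\theta v-3p.
\]
Therefore $q/p\le\theta(1-\kappa_0/3)+45M\le z-z/(27M)+48M\le(1-M^{-2})z$.
\end{proof}

Suppose that $z\ge M^{10}$. Put $\zeta=1+M^{-2}/4$ and $r=(1-p)^t$. The binomial generating function and $1+u\le e^u$ give, for $x\ge z$,
\begin{equation}\label{eq:chernoff}
\E_x\,\zeta^{X_t-x}\le\exp\bigl(-(1-r)(\zeta-1)(x/\zeta-q/p)\bigr)\le\exp\bigl(-M^{-5}x\min\{pt,1\}\bigr).
\end{equation}
The second step uses Lemma~\ref{lem:drift} and $1-r\ge\frac12\min\{pt,1\}$. For $x>z$ and $T\ge0$ we also have
\begin{equation}\label{eq:sum}
\sum_{t\ge T}\min\Bigl\{e^{-M^{-6}x\min\{pt,1\}},\ x(1-p)^t\Bigr\}\le2M^7e^{-T/M^7}+e^{-M^3}.
\end{equation}
To see this, use \eqref{eq:px}. For $t\le Mx^2$, the first entry is at most $e^{-t/M^7}+e^{-x/M^6}$. Over $t>Mx^2$, the second entry sums to at most $Mx^2e^{-x}$.

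\subsection{Damage}

\begin{lemma}\label{lem:b}
Let $x>z$, $k=x-z$ and $\bar s=\max\{1,s(x)\}$. Put $b_t=\min\{x(1-p)^t,\ \E_x(X_t-z)^+\}$. Then
\[
\sum_{t\ge M^{14}\bar s^2}b_t\le ke^{-M^2}.
\]
\end{lemma}

\begin{proof}
If $x\le M^{11}k$, then $1/p=s(x)x/k\le M^{11}\bar s$. The first entry sums to at most $M^{22}k\bar se^{-M^3\bar s}\le ke^{-M^2}$.

Otherwise $z\ge M^{10}$. Since $k=s(x)px$, we have $k\le M^{-6}x\min\{pt,1\}$ throughout the range of summation. Also $(X_t-z)^+\le4M^2\zeta^{X_t-z}$. So \eqref{eq:chernoff} gives $\E_x(X_t-z)^+\le4M^2e^{-M^{-6}x\min\{pt,1\}}$, and \eqref{eq:sum} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damage}]
The $t$-th term of $D(x)$ is $\E_x[y(X_t)-y(X_t-O_t)]\le wb_t$. Also $\P_x(X_t>z,\,O_t\ge1)\le b_t$.

(i) Here $M^{14}\bar s^2\le M^{38}\le H/2$, so $D(x)\le wke^{-M^2}$. If $k\ge2$, then $wk\le2y(x)$, and we are done.

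Let $k=1$. In this case $y(x)$ may be arbitrarily small compared with $w$. Let $\rho=q(1-p)^x$ be the probability of an upward step from $x$. Then $w\rho\le\E_x\,\tilde y(X_1)$, so the preceding bound suffices if $\rho\ge M^{-3}$. Assume $\rho<M^{-3}$, and put $\phi(u)=2^{u-x}\one\{u>x\}$. Then
\[
y(u)\le y(x)\one\{u>z\}+w\phi(u).
\]
From a level $u>x$, at least two items abandon with probability at least $M^{-2}/5$, by \eqref{eq:px}. In that event $\phi$ is at least halved. It doubles with probability at most $\rho$. Hence $\E\,\phi(\hat X_u)\le(1-M^{-3})\phi(u)$. Moreover $\E\,\phi(\hat X_x)=2\rho$, and $\E\,\phi(\hat X_u)=0$ for $u<x$.

The numbers $a_t=\E_x[\phi(X_t);\,O_t\ge1]$ therefore satisfy
\[
a_0=0,\qquad a_{t+1}\le(1-M^{-3})a_t+2\rho\min\{1,b_t\}.
\]
Solve this recursion and separate the source terms before and after time $H/2$. This gives
\[
\sum_{t>H}a_t\le2\rho M^3\bigl(He^{-H/(2M^3)}+e^{-M^2}\bigr)\le e^{-M}\rho.
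\]
Hence $D(x)\le\sum_{t>H}\bigl(y(x)b_t+wa_t\bigr)\le e^{-M}(y(x)+w\rho)$.

(ii) A class with a high level has $p<M^{-12}$, so $z\ge M^{10}$ by \eqref{eq:px}. For each such class put $x^\circ=z+M(f-z)$. Then $y(x^\circ)\ge(M-1)y(f)>G/K$. Summing over these classes, we claim that
\begin{equation}\label{eq:mid}
\sum_i\frac1{\tau_i(x_i^\circ)}\le K,\qquad\sum_i\frac{y_i(x_i^\circ)}{\tau_i(x_i^\circ)}\le G.
\end{equation}
If the first sum exceeded $K$, scaling the rates $r_i(x_i^\circ)=1/\tau_i(x_i^\circ)$ down to total $K$ would give a solution of \eqref{eq:LP} with value above $G$. So these rates are feasible, and the second inequality follows.

Next we bound the stationary tail in terms of $\tau(x^\circ)$. Let $c_t=\E_{x^\circ}[\zeta^{X_t-x^\circ};\,O_t\ge1]$. This is bounded by \eqref{eq:chernoff}. A union bound over the surviving item, with \eqref{eq:chernoff} at $x^\circ-1$, also gives $c_t\le x^\circ(1-p)^t$. So $\sum_{t\ge0}c_t\le3M^7$ by \eqref{eq:sum}.

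Run the class alone from an empty state, clearing it at threshold $x^\circ$. Suppose that its free inventory at time $t$ is at least $x^\circ+j$, where $j\ge0$. Then some item cleared at or before $t$ is present at $t$. Let $u$ be the earliest clearing that removed such an item. The free inventory at $t$ consists exactly of the survivors of the $x^\circ$ items removed at $u$ and the surviving later arrivals. Given a clearing at $u$, these items number at least $x^\circ+j$ and include one removed at $u$ with probability at most $\zeta^{-j}c_{t-u}$. Clearings occur at rate $1/\tau(x^\circ)$. Summing over $u$ and averaging over $t$ therefore yields
\begin{equation}\label{eq:tail}
\P\bigl(\bar X(0)\ge x^\circ+j\bigr)\le3M^7\zeta^{-j}/\tau(x^\circ).
\end{equation}

Now let $x=x^\circ+j$ be high, and put $k=x-z$. Since $s(x)\le Mk/(f-z)$, we have $k\ge M^{11}(f-z)$. Thus $j\ge k/2\ge M^{11}/2$ and $s(x)\le2Mj$. Use $b_t\le k+t$ for $t<M^{14}s(x)^2$ and Lemma~\ref{lem:b} afterwards. This gives $D(x)\le wM^{33}j^4\le y(x^\circ)M^{33}j^4$. Since $3M^{40}\sum_{j\ge M^{11}/2}j^4\zeta^{-j}\le e^{-M}$, the bounds \eqref{eq:tail} and \eqref{eq:mid} prove (ii).
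\end{proof}

\subsection{Concentration}

The maximal correlation of a pair $(\Xi,\Xi')$ is the supremum of $|\operatorname{Corr}(g(\Xi),g'(\Xi'))|$ over square-integrable functions. \citet{Wit} proves that, for independent pairs $(\Xi_j,\Xi_j')$, the maximal correlation between the families $(\Xi_j)$ and $(\Xi_j')$ is the supremum of the individual ones. The statement extends to countable families by $L^2$ approximation.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Call an urgent class \emph{thin} if $p<1/(BM^7)$. Let $Z_b$ be the number of clearings in block $b$. Let $Z_b'$ be the number obtained when thin classes that start the block at a high level are treated as dormant. By Lemma~\ref{lem:damage}(ii), $\P(Z_b\ne Z_b')\le Ke^{-M}$.

We claim that $|\operatorname{Corr}(Z_b',Z_{b'}')|\le e^{-M/2}$ when $b'-b>M^8$. Let $t\ge BM^8$ be the time from the last period of block $b$ to the first period of block $b'$. We express the two variables as functions of independent pairs. The internal randomness contributes pairs with zero maximal correlation.

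\emph{Classes that are not thin.} Use one pair for each potential item, recording its presence during the two blocks. If the item can arrive only after block $b$, then $\Xi$ is constant. Otherwise $\Xi'$ records absence throughout, unless the item's $t$ intervening abandonment coins all tell it to stay. This event $C$ is independent of $\Xi$, and $\P(C)=(1-p)^t\le e^{-M}$. Center $g$, and shift $g'$ so that it vanishes on absence. Then
\[
|\E\,gg'|=\bigl|\E[g\one_C(g'-\E g')]\bigr|\le\sqrt{\P(C)\operatorname{Var}g\operatorname{Var}g'}.
\]

\emph{Thin classes.} Use one pair for the whole class. Let $\bar x$ be its largest level that is not high. Let $\Xi$ record the presence of its items during block $b$ if the starting level lies in $(z-B,\bar x]$, and let $\Xi$ be null otherwise. Define $\Xi'$ in the same way for block $b'$.

If $\Xi$ is not null, the level at the end of block $b$ is at most $x=\bar x+B$. By \eqref{eq:px} and $s(\bar x)\le M^{12}$, we have $x-z+B\le3BM\,px$. Also $x\min\{pt,1\}\ge BM^7px$. By monotonicity and \eqref{eq:chernoff}, the conditional probability that $\Xi'$ is not null is at most
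\[
\P_x(X_t>z-B)\le\exp\bigl(px(3BM-BM^2)\bigr)\le e^{-B}=:\chi.
\]
Letting $t\to\infty$ shows that each of $\Xi$ and $\Xi'$ is nonnull with probability at most $\chi$. Shift $g$ and $g'$ so that they vanish at null. By Cauchy--Schwarz,
\[
|\operatorname{Cov}(g,g')|\le(\sqrt\chi+\chi)\|g\|_2\|g'\|_2,\qquad\operatorname{Var}g\ge(1-\chi)\|g\|_2^2,
\]
and the variance bound also holds for $g'$. The maximal correlation is at most $2\sqrt\chi\le e^{-M/2}$. Tensorization proves the claim.

Since $0\le Z_b'\le KB$, the sum over $L$ blocks has variance at most
\[
(KB)^2\bigl(L(2M^8+1)+L^2e^{-M/2}\bigr)\le4(KBL)^2/M^2.
\]
Its mean differs from that of $\sum_bZ_b$ by at most $K^2BLe^{-M}$. Chebyshev's inequality at distance $\eps KBL/9$ bounds the probability of failure by $324m^2/M^2+KLe^{-M}\le\eps$.
\end{proof}

\section{Computational Algorithms}\label{app:comp}

\subsection{Solving a Block}

The next lemma applies to both arrival models. It combines sparse sampling with a change of measure, which is needed because all the profit may come from very rare events.

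\begin{lemma}\label{lem:solver}
Suppose that $K\le B$ and that the free inventories in a block come from a finite list of independent items. Let
\[
Y=\sum_{u\text{ active}}\ \max_{i\text{ urgent}}\tilde y_i(\bar X_i(u)),\qquad\bar Y=\E Y,
\]
and let $\delta,\eta\in(0,1)$. One can list $O(K^2B/\delta)$ local block rules with the following properties, where $R$ and $U$ refer to the given law.
\begin{enumerate}
\item[(i)] For every block rule $\psi$, some mixture $\psi'$ of the listed rules satisfies $U(\psi')\le U(\psi)+1$ and $R(\psi')\ge R(\psi)-\delta\bar Y$.
\item[(ii)] With probability at least $1-\eta$, one can estimate $U$ within $1$ and $R$ within $\delta\bar Y$ for all listed rules.
\end{enumerate}
The expected time for these tasks, and for running a rule, is $\exp((B/\delta)^{O(1)})$ times a fixed polynomial in the input length, the starting inventories and $\log(1/\eta)$.
\end{lemma}

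In the time-varying model, no class is declared dormant, and locality is not needed.

\begin{proof}
Fix a price $\nu\ge0$ and a starting state, and delete the dormant classes. Let a clearing pay $g_i(x)=(\tilde y_i(x)-\nu)^+$. Number the active periods from $1$, and let $V_t(x)$ be the optimal value from period $t$ in state $x$.

Let $\Phi_t(x)$ be the expected sum of $\max_i\tilde y_i$ over the active periods from $t$ on, starting from $x$ and never clearing. Put $\Psi_t(x)=\Phi_t(x)-\max_i\tilde y_i(x_i)$. Both functions are nondecreasing in $x$, and $0\le V_t\le K\Phi_t$.

\emph{Few actions suffice.} Put $Q=K+\lceil4K^2B/\delta\rceil$. In each state, allow only the $Q$ classes with the largest positive values $g_i(x_i)$ to be cleared. Suppose that an optimal set $S$, chosen with all payoffs positive, contains other classes. Replace them by equally many of the top $Q$ outside $S$, chosen uniformly. The immediate payoff does not fall.

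Then follow the optimal continuation for $S$ on a simulated copy. Only later payoffs of the replacement classes can be lost. Each class is a replacement with probability at most $K/(Q-K)$, independently of the copy. By backward induction, the restricted value satisfies
\[
V_1'\ge\bigl(1-BK/(Q-K)\bigr)V_1\ge V_1-\delta\Phi_1/4.
\]

\emph{Sampling.} Let $x^S$ be the state after clearing $S$. For each allowed $S$, draw $\ell$ successors $X^1,\dots,X^\ell$ of $x^S$ from the transition law reweighted by $\Phi_{t+1}/\Psi_t(x^S)$. Define recursively
\[
\hat W_t(x,S)=\sum_{i\in S}g_i(x_i)+\frac{\Psi_t(x^S)}\ell\sum_{j=1}^\ell\frac{\hat V_{t+1}(X^j)}{\Phi_{t+1}(X^j)},\qquad\hat V_t(x)=\max_S\hat W_t(x,S).
\]
The last term of $\hat W_t$ is zero when $\Psi_t(x^S)=0$. Let $W_t$ be the exact restricted action value. Let $\omega_t$ be the least constant such that $\E\max_S|\hat W_t-W_t|\le\omega_t\Phi_t$ in every state. Since $V_{t+1}'/\Phi_{t+1}\in[0,K]$ and $\Psi_t(x^S)\le\Phi_t(x)$,
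\[
\omega_t\le2^Q\bigl(\omega_{t+1}+K/\sqrt\ell\bigr).
\]
There is no error in the last active period. Some $\ell=\exp((B/\delta)^{O(1)})$ therefore makes every $\omega_t\le\delta/(8B)$.

Let $\psi_\nu$ maximize a fresh estimate $\hat W_t$ in each period. Its expected loss against $V'$ in period $t$ is at most $2\omega_t\,\E\,\Phi_t(X(t))\le2\omega_t\Phi_1(x)$. Sum over $t$ and average over the starting state. For every block rule $\psi$, this gives
\begin{equation}\label{eq:price}
R(\psi_\nu)-\nu U(\psi_\nu)\ge R(\psi)-\nu U(\psi)-\delta\bar Y/2.
\end{equation}

\emph{Prices.} If $\bar Y=0$, there is nothing to prove. Otherwise list the rules $\psi_\nu$ on a grid with spacing $\delta\bar Y/(2KB)$, from $0$ to at least $K\bar Y$. At the last price $U\le1$, because $\nu U\le R\le K\bar Y$.

If $U(\psi_0)\le U(\psi)+1$, take $\psi'=\psi_0$. Otherwise mix two adjacent rules so that $U(\psi')=U(\psi)+1$. Since $U\le KB$, both rules satisfy \eqref{eq:price} at the lower of the two prices with error $\delta\bar Y$. This proves (i).

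\emph{Reweighted laws.} The variable $Y$ is a weighted sum of indicators of the events ``$\bar X_i(u)=x$ and $i$ is the first maximizer in period $u$.'' There are polynomially many such events. Each is an intersection of independent conditions on single-class counts, and each count is a sum of independent Bernoulli variables. Dynamic programming therefore computes their probabilities and samples the item histories conditionally on any one of them. Choosing an event in proportion to its weighted probability samples the law with density $Y/\bar Y$. The same procedure, started from a given state, computes $\Phi$ and $\Psi$ and supplies the successors used above.

Finally, estimate $U$ by ordinary simulation. Estimate $R$ by averaging $\bar Y\cdot\text{payoff}/Y\in[0,K\bar Y]$ under the reweighted law. Hoeffding's inequality gives (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

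The last upward step to level $x$ shows that $\tau(x)\ge(1-p)^{-(x-1)}$. A run of consecutive upward steps shows that $\tau(z+1)\le(z+1)\bigl(q(1-p)^z\bigr)^{-(z+1)}$. Hence
\[
G\ge\frac{y(z+1)}{\tau(z+1)}\ge e^{-n^{O(1)}},\qquad\frac{y(x)}{\tau(x)}\le wx(1-p)^{x-1}.
\]
So $\theta_i^*\le n^{O(1)}$. Moreover, restricting the rates $r_i$ to levels of at most $mn^{O(1)}$ loses at most $\eps G$, both in \eqref{eq:LP} and in any plan. Formula \eqref{eq:tau} and linear programming now give $\hat G$ and the classification in polynomial time.

To obtain a finite list of items, omit those that arrived more than $A$ periods before the block. An omitted item is present with probability at most $\sum_i(1-p_i)^A/p_i$. By Cauchy--Schwarz, some $A=(Bn)^{O(1)}$ ensures that, for every block rule, this changes $U$ by at most $1$ and $R$ by at most $\eps G$. The truncation is used only in preprocessing.

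Apply Lemma~\ref{lem:solver} with $\delta=\eps/B$ and $\eta=\eps$, and add the idle rule to the list. Maximize the estimated value over mixtures of the listed rules and over the rates $r_i$, subject to estimated load at most $KB+3$. This is a linear program.

Suppose that the estimates are accurate. Then every plan with load at most $KB$ has a feasible approximation in this program, and the solution has true load at most $KB+5$. By \eqref{eq:Lambda}, $\delta\bar Y/B\le\eps\Lambda/B\le\eps\Gamma_M$. The value of the solution is therefore at least $(1-3\eps)\Gamma_M-3\eps G$.

Free inventories are sums of independent Bernoulli variables with mean at most $1/p_i$. Their fixed moments are polynomial in $n$, so the expected time per period has the stated form. Finally, $B$ is at most doubly exponential in $m$, so $F$ is triply exponential. \qed

\end{document}
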